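# A first-order phase transition for Boolean models conditioned to cover the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that conditioning on coverage can by itself produce a phase transition. We consider stationary isotropic planar Boolean models with two kinds of convex grain, small disks and long thin needles, with the grain sizes and the disk intensity in a specified asymptotic regime. For these models the exponential decay rate of the probability of covering a large square is not differentiable in the needle intensity. At the transition the conditional density of needles jumps, by a factor which can be made arbitrarily large. There are then at least two conditional models on the whole plane, and none of them can be simulated perfectly by a translation-equivariant local (finitary) algorithm. The same holds when only a sufficiently fine lattice has to be covered, which is a case of correlated Poisson random variables conditioned to be positive.

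## 1 Introduction

A Boolean model is easy to simulate because its grains are placed independently. Conditioning it to cover a given set destroys this independence. Lantuéjoul [14] simulated the conditional model by Markov chain Monte Carlo (McMC). Kendall & Thönnes [13], and then Cai & Kendall [4], obtained perfect samples using versions of the *Coupling from the Past* (CFTP) method of Propp & Wilson [20].

Cai & Kendall found that their algorithm worked at medium and high intensity, but failed to coalesce at low intensity when the conditioning points were closely spaced. They had no theoretical bounds on the workable range, and they noted that CFTP may fail where McMC succeeds. This raises a basic question. Are such failures always the fault of the algorithm, or can the requirement of coverage itself create long-range order? The question is sharpest in the limit of closely spaced points, where the whole plane must be covered and no lattice is present to impose order.

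Our purpose is to show that coverage alone can create a first-order phase transition, even for an isotropic model with bounded convex grains whose vacant area fraction is arbitrarily small. At the transition, local perfect simulation on the plane is impossible.

The mechanism is as follows. A dense process of small disks leaves rare tiny holes, and the conditioning can remove them in two ways. It can rearrange the disks, paying for each hole separately. It can also raise the density of a second family of grains, long thin needles, until almost every hole is covered. A hole is much wider than a needle, so a modest increase in needle density achieves almost nothing, and the system has to choose between the two methods. The main work is to prove that this choice remains discontinuous for grains of fixed size in an infinite window.

The classical results on complete coverage, due to Hall [11] and Janson [12], concern windows containing a bounded expected number of holes. We use them as an input. Continuum systems with a proved phase transition include the Widom–Rowlinson model [21], the Kac model of Lebowitz, Mazel & Presutti [16], Quermass and saturated interactions [6, 7], and hard-core systems of special tiles [2], of plates with finitely many orientations [8], and of hyperbolic disks [3]. We know of no earlier example arising from a Poisson process conditioned to cover the plane.

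Our proof is closest to [16], in that it perturbs a mean-field picture, and it uses Zahradník's form [22] of Pirogov–Sinai theory. We have no cluster expansion for the covering constraint, and use an entropy inequality in its place.

The paper is arranged as follows. In §2 we define the model, state Theorems 1 and 2, and prove a general criterion for the existence of a stable phase. In §3 we estimate the cost of covering a unit square. The conditions of the criterion are verified in §4, and in §5 it is applied to prove Theorems 1 and 2. Some comments follow in §6.

## 2 Boolean models conditioned to cover

### 2.1 Disks and needles

Fix $\tau\in(0,1)$ and put $b=\tau-1-\log\tau>0$. The model has a small parameter $\omega$ and a large parameter $U$. Put $u=2\log(1/\omega)$ and define $a,r,w,N$ by

$$r=Ua,\qquad w=\omega a,\qquad Nw=u,\qquad \pi bNa^2=e^{-U}. \tag{1}$$

Thus $a=\omega e^{-U}/(\pi bu)$. The grains are closed and form two independent Poisson processes:

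- *disks* of radius $r$, with germ intensity $U/(\pi r^2)$;
- *needles*, which are uniformly oriented $1\times w$ rectangles centred at their germs, with germ intensity $tN$.

We vary $t$. A point is covered on average by $U$ disks and $tu$ needles. To interpret (1), note that the disks leave about $bN$ holes per unit area, each of diameter of order $a$, and that needles begin to cover such holes when their density reaches $N$.

The *conditioning set* $S$ is any closed $\mathbb Z^2$-periodic set which comes within distance $w^2$ of every point. The main examples are $S=\mathbb R^2$ and a fine square lattice. In the lattice case the numbers of grains covering the points of $S$ are correlated Poisson random variables in the sense of [4].

Let $W_n=[0,n]^2$, and let $\mathbb P_{t,n}$ be the law of the model conditioned to cover $S\cap W_n$. Increasing events of a Poisson process are positively correlated (the Harris inequality [15]), and sets at distance $2$ are covered independently. Hence there is a *coverage exponent* $\varphi(t)$ with

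$$n^2\varphi(t)\ \le\ -\log\mathbb P_t[S\cap W_n\text{ is covered}]\ \le\ (n+2)^2\varphi(t). \tag{2}$$

Let $M_n$ count the needles hitting $W_n$, and put $\psi(h)=Ne^h-\varphi(e^h)$. Weighting by $e^{sM_n}$ multiplies the intensity of these needles by $e^s$. So for $t=e^h$ we have, locally uniformly,

$$n^{-2}\log\mathbb E_{t,n}\big[e^{sM_n}\big]=\psi(h+s)-\psi(h)+O(1/n). \tag{3}$$

In particular $\psi$ is convex. Write $N\theta^-(t)$ and $N\theta^+(t)$ for its left and right derivatives at $\log t$. Where they agree, their value is the limiting conditional density of needles.

**Theorem 1** *Let $0<\tau<1$ and $0<\alpha<(1-\tau)/2$. There is $\omega_0>0$ such that the following holds for every $\omega<\omega_0$, every $U$ which is large enough given $\omega$, and every conditioning set $S$ as above. There is $t_c$ with $|t_c-\tau|<\alpha$ and*

$$\theta^-(t_c)\le\tau+\alpha,\qquad \theta^+(t_c)\ge1-\alpha .$$

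*In particular the coverage exponent is not differentiable at $t_c$.*

A *conditional model on the plane* is a random configuration of grains which covers $S$ and has the following property. For each bounded Borel set $B$, given the grains with germs outside $B$, those with germs in $B$ form the Poisson process conditioned to complete the cover.

Such a model is *finitary* if it is a $\mathbb Z^2$-equivariant function of independent identically distributed inputs attached to the unit cells, and if the grains of each cell are almost surely determined after reading the inputs of finitely many cells. Each input may be infinite, for example the whole past of an immigration-death process. Any equivariant CFTP construction on the plane which terminates locally has this form.

**Theorem 2** *In the setting of Theorem 1:*

*(a) At $t=t_c$ there are $\mathbb Z^2$-invariant conditional models on the plane with needle intensities $N\theta^-(t_c)$ and $N\theta^+(t_c)$.*

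*(b) At $t=t_c$ no conditional model on the plane is finitary.*

*(c) There are $t_n\to t_c$ such that the immigration-death chain for $\mathbb P_{t_n,n}$ (unit death rate, with deaths forbidden if they break the cover) has spectral gap $O(1/n)$.*

### 2.2 Stable phases in a general context

Call the points of $\mathbb Z^2$ *blocks*. Two blocks are adjacent if their sup-norm distance is $1$, and connectedness refers to this relation. For finite $V$, let $\partial V$ be the set of blocks of $V$ adjacent to its complement. Let $\partial(V,V')$ count the adjacent pairs in $V\times V'$. A *pattern* $\sigma$ gives each block a label in $\{-,0,+\}$. A block is *correct* if it and its eight neighbours have the same non-zero label.

Suppose that each pattern $\sigma$ on each finite set $V$ has a translation-invariant weight $Z(V,\sigma)>0$, equal to $1$ if $V$ is empty. We use the same letter for a pattern and its restrictions. For a random pair $(V,\sigma|_V)$ with finitely many values, put

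$$\Phi(V,\sigma)=\operatorname{Ent}(V,\sigma|_V)+\mathbb E\log Z(V,\sigma),$$

where $\operatorname{Ent}$ is Shannon entropy. We impose the following conditions, with constants $g$ and $\beta$.

1. For disjoint $V,V'$ we have $Z(V\cup V',\sigma)\le e^{g\partial(V,V')}Z(V,\sigma)Z(V',\sigma)$.

2. If moreover $\sigma_X=\sigma_{X'}\ne0$ for all adjacent $X\in V$ and $X'\in V'$, then $Z(V\cup V',\sigma)\ge e^{-g\partial(V,V')}Z(V,\sigma)Z(V',\sigma)$.

3. If $V\setminus\partial V$ contains $k$ incorrect blocks then $Z(V,\sigma)\le e^{g|V|-\beta k}$. The constant patterns $+$ and $-$ have weight at least $e^{-g|V|}$.

4. Let $\sigma$ be a random pattern on a finite set $\Lambda$. Let fixed sets $V_i\subseteq\Lambda$ cover no block more than $k$ times, and let $V_i'\subseteq V_i$ be determined by $\sigma$. Then
$$k\,\Phi(\Lambda,\sigma)\le\sum_i\Phi(V_i',\sigma)+g\Big(k|\Lambda|-\sum_i\mathbb E|V_i'\setminus\partial V_i'|\Big).$$

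**Theorem 3** *There is an absolute constant $C_0$ with the following property. Suppose conditions 1–4 hold with $g\ge1$ and $\beta\ge C_0g$. Then there is $q\in\{-,+\}$ such that, for every square $\Lambda$, if $\sigma$ is drawn with probability proportional to $Z(\Lambda,\sigma)$ from the patterns equal to $q$ on the three outer layers of $\Lambda$, then $\mathbb P[\sigma_X\ne q]\le e^{-\beta/C_0}$ for all $X\in\Lambda$.*

In this subsection $C$ and $C_1$ are absolute constants. We use the standard geometry of contours [10, §7.2]. Take a pattern equal to $q\neq0$ outside a finite set. Its *contours* are the labelled components of the set of blocks within distance $1$ of an incorrect block. Each component $A$ of the complement of a contour $\gamma$ has a single label $q(A)\ne0$ on both sides of its boundary. We call $\gamma$ a *$q$-contour* if this label is $q$ for the unbounded component.

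The *hull* $\hat\gamma$ is $\gamma$ together with the bounded components. A contour is *external* if it lies in no other hull. The *size* of $\gamma$ is the side of the smallest square containing it. At most $C^k$ contours with $k$ blocks have a given block in their hull.

Let $\Omega_q(V)$ consist of the patterns on $V$ which, when extended by $q$, have all their hulls in $V\setminus\partial V$. For a square these are the patterns of Theorem 3. Let $Z_q(V)$ be their total weight. Let $Y(\gamma)$ be the total weight of the patterns on $\hat\gamma$ with external contour $\gamma$. At least one ninth of the blocks of $\gamma$ are incorrect, and these lie in $\gamma\setminus\partial\gamma$. Conditions 1 and 3 therefore give

$$Y(\gamma)\le e^{-(\beta/9-Cg)|\gamma|}\prod_{A\text{ bounded}}Z_{q(A)}(A). \tag{4}$$

Call a $q$-contour *stable* if $Y(\gamma)\le e^{-\beta|\gamma|/20}Z_q(\hat\gamma)$. Let $n_q\le\infty$ be the least size of an unstable $q$-contour. Let $Z_q'(V)$ be the part of $Z_q(V)$ coming from patterns whose contours all have size less than $n_q$.

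**Lemma 1** *Under the hypotheses of Theorem 3 there are numbers $p_q$, with $|p_q|\le3g$, such that for every finite $V$*

$$\big|\log Z_q'(V)-p_q|V|\big|\le C_1g|\partial V|. \tag{5}$$

**Proof:** We drop the subscript $q$. Conditions 2 and 3 give, for disjoint sets,

$$Z'(V\cup V')\ge e^{-g\partial(V,V')}Z'(V)Z'(V'),\qquad e^{-g|V|}\le Z'(V)\le e^{3g|V|}. \tag{6}$$

Let $p$ be the upper limit of $|\Lambda|^{-1}\log Z'(\Lambda)$ along growing squares. Draw $\sigma$ according to the weights which make up $Z'(\Lambda)$, so that $\Phi(\Lambda,\sigma)=\log Z'(\Lambda)$. Every possible external contour is stable and satisfies $Z'(\hat\gamma)=Z(\hat\gamma)$. Cutting out $\hat\gamma$ by condition 1, and then using (6), gives

$$\mathbb P[\gamma\text{ is external}]\le e^{16g|\gamma|}\,Y(\gamma)/Z(\hat\gamma)\le e^{-\beta|\gamma|/40}. \tag{7}$$

Let $V_i$ run through the translates of $V$ inside $\Lambda$. Obtain $V_i'$ from $V_i$ by deleting all external hulls which meet $\partial V_i$. Then $\sigma|_{V_i'}$ is one of the patterns counted by $Z'(V_i')$. By (7), the external hull containing a given block (empty if there is none) has bounded entropy and bounded mean volume. So $\operatorname{Ent}(V_i')$, $\mathbb E|V_i\setminus V_i'|$ and $\mathbb E|\partial V_i'|$ are all at most $C|\partial V|$. Using (6) to restore the deleted blocks,

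$$\Phi(V_i',\sigma)\le\operatorname{Ent}(V_i')+\mathbb E\log Z'(V_i')\le\log Z'(V)+Cg|\partial V|.$$

Apply condition 4 with $k=|V|$, divide by $|\Lambda|$, and let $\Lambda$ grow. This gives $p|V|\le\log Z'(V)+Cg|\partial V|$.

For the opposite bound, place $j^2$ disjoint translates of $V$ periodically in a square $\Lambda$ of side $O(j)$. Apply (6), and apply the bound just proved to the rest of $\Lambda$. We obtain

$$\log Z'(\Lambda)-p|\Lambda|\ge j^2\big(\log Z'(V)-p|V|-Cg|\partial V|\big)-O(j).$$

The left side is at most $o(j^2)$, so the bracket is not positive. □

**Proof of Theorem 3:** We follow Zahradník's induction [22]. Exchanging the names of the signs if necessary, assume $\Delta=p_+-p_-\ge0$. We claim that whenever $V$ fits in a square of side $n_+$ (every finite $V$, if $n_+=\infty$),

$$\log Z_\pm(V)\le p_+|V|+C_1g|\partial V|. \tag{8}$$

If (8) holds for the bounded components belonging to $\gamma$, then (4) gives

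$$Y(\gamma)\le\exp\big(p_+|\hat\gamma|-\beta|\gamma|/10\big). \tag{9}$$

Lemma 1 gives (8) for $Z_+$, and also for $Z_-$ when $V$ fits in a square of side $n_-$. So suppose $n_-<n_+$, and let $\gamma$ be an unstable $(-)$-contour of size $n_-$. It satisfies (9), while $Z_-(\hat\gamma)\ge\exp(p_-|\hat\gamma|-C_1g|\gamma|)$ by (5). Instability forces $\Delta|\hat\gamma|\ge|\gamma|$. Since $|\hat\gamma|\le n_-^2$ and $|\gamma|\ge n_-$, we get $\Delta\ge1/n_-$.

Now use induction on $|V|$. Cut out the family $\Gamma$ of external contours of size at least $n_-$. Apply (9) to these contours and (5) to the rest of $V$:

$$Z_-(V)\le e^{p_+|V|+C_1g|\partial V|}\sum_\Gamma e^{-\Delta|V\setminus\bigcup_{\gamma\in\Gamma}\hat\gamma|}\prod_{\gamma\in\Gamma}e^{-\beta|\gamma|/20}.$$

Extend the sum to all families of such contours with disjoint hulls in $V$. It is at most $1$, by a separate induction on $|V|$. Indeed the lexicographically first block of $V$ lies either in no hull or in exactly one, and

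$$e^{-\Delta}+\sum_{k\ge n_-}C^ke^{-\beta k/20}\le e^{-1/n_-}+\frac1{2n_-}\le1 .$$

This proves (8).

If $n_+$ were finite, (9) and (5) would show that every $(+)$-contour of size $n_+$ is stable, a contradiction. Hence $Z_+'=Z_+$. The theorem follows by summing (7) over the contours whose hull contains $X$. □

## 3 Properties of the disks and needles

From now on $c$ and $C$ denote positive constants depending only on $\tau$, unless stated otherwise. We first choose a small $\eta$, depending on $\tau$ and $\alpha$, and put

$$\zeta=\eta^4,\qquad K=\lceil\eta^{-10}\rceil,\qquad \varepsilon=(\eta/K)^2 .$$

We consider only $t$ with $|\log(t/\tau)|\le\sqrt\varepsilon$. Next we take $\omega$ small, then a mesh $\delta$ small (with $1/\delta$ an integer), and finally $U$ large. Until §5, the symbol $o(\cdot)$ refers to $U\to\infty$ and is uniform in $t$ and $S$. Note that $a\ll r\ll N^{-1/2}\to0$.

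### 3.1 Covering by disks

For a bounded planar set $B$, put $\kappa(B)=-\log\mathbb P[\text{the disks cover }B]$. This *cost* is increasing, and it is subadditive by the Harris inequality. Write $B^a$ for the $a$-neighbourhood of $B$ and $|B|$ for area. A *tile* is a square of area $1/(bN)$.

**Lemma 2** *We have $\kappa(B)\le CN|B^a|$. If the radius of the disks is changed to $r+sa$, with $s\ge0$ fixed and the same germs, then the cost of a tile tends to $e^{-2s}$.*

**Proof:** A ball of radius $a$ is covered if some germ lies within $r-a$ of its centre. This fails with probability at most $e^{2-U}=Ca^2N$. The first assertion follows by centring such balls at a maximal $a$-separated subset of $B$.

The Hall–Janson theorem [11, 12], in the form of [19, Proposition 3.4], concerns Poisson disks of intensity $\lambda\to\infty$ and radius $R$. It says that they cover a unit square with probability tending to $\exp(-e^{-x})$ if $\lambda\pi R^2-\log\lambda-\log\log\lambda\to x$. Rescaling a tile gives $\lambda=e^U/U$ and $\lambda\pi R^2=U(1+s/U)^2$, so $x=2s$. □

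### 3.2 Equidistribution of the needles

Let $d\ell$ be the product of area measure for the germ of a needle $\ell$ and the uniform probability for its orientation. Each *site* $x\in\mathbb Z^2$ has a *cell* $Q_x=x+[0,1)^2$. Only needles with germs in the nine cells around and including $Q_x$ can meet $Q_x$.

Divide the space of needles into *classes* of measure $\delta^3$, each the product of a $\delta\times\delta$ square and an arc of orientations. The *histogram* of a needle configuration $\xi$ is

$$\rho(\ell)=\frac{\text{number of needles of }\xi\text{ in the class of }\ell}{N\delta^3}.$$

Put $I_s(\rho)=\rho\log(\rho/s)-\rho+s$. The Poisson probability of a given histogram on a finite set of cells is at most $\exp(-N\int I_t(\rho)\,d\ell)$. For bounded histograms this is accurate to a factor $e^{o(N)}$ per cell, by Stirling's formula. On nine cells there are only $e^{o(N)}$ histograms with $O(N)$ needles.

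The average of a function over the needles through a point $z$, and the local needle density, are

$$\langle f\rangle_z=w^{-1}\int_{\ell\ni z}f(\ell)\,d\ell,\qquad m(z)=\langle\rho\rangle_z .$$

Let $\ell^\pm$ be the rectangle concentric with $\ell$ whose sides are longer or shorter by $\varepsilon w/4$.

Suppose $f$ is bounded and constant on classes. As $w\to0$, $\langle f\rangle_z$ converges uniformly to the average over unit segments through $z$, which is continuous in $z$. So $\langle f\rangle_z$ changes by $o(1)$ when $z$ moves by $o(1)$. Similarly, replacing $\ell\ni z$ by $\ell^\pm\ni z$ in the integral gives $(1\pm\varepsilon/4)\langle f\rangle_z+o(1)$. We use both facts freely.

The next lemma says that the needles look locally like a Poisson process of intensity $N\rho$, except with very small probability. It is in the spirit of [5], and rests on the familiar smoothing property of the X-ray transform.

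**Lemma 3** *Fix $\omega$, $\varepsilon_1>0$ and a finite set $\mathcal V\subset\mathbb R^2$. Let $G(\ell)$ denote either $\ell^-$ or $\bigcup_{v\in\mathcal V}(\ell^+-av)$, and put $L(z)=N\int1[z\in G(\ell)]\rho(\ell)\,d\ell$. Let $Q$ be a cell, and let $f:Q\to[0,1]$ be determined by the histogram on the nine cells around it. If $\delta$ is small and then $U$ is large, then with probability at least $1-e^{-2K^3N}$,*

$$\Big|\int_Qf(z)\Big(1\big[z\notin\textstyle\bigcup_{\ell\in\xi}G(\ell)\big]-e^{-L(z)}\Big)dz\Big|\le\varepsilon_1 .$$

**Proof:** Constants in this proof may depend on everything chosen before $\delta$. For any $f:Q\to[0,1]$, extended by zero, put $Tf(\ell)=w^{-1}\int_{G(\ell)}f$. Let $\bar Tf(\ell)$ be its average over the class of $\ell$. We first show that, for any $\varepsilon_2>0$, small $\delta$ and large $U$ give

$$\int|Tf-\bar Tf|^2\,d\ell\le\varepsilon_2\quad\text{for all such }f, \tag{10}$$

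where the germ ranges over the nine cells.

For a fixed direction $e$, the operator $T$ is a convolution. Its kernel is $w^{-1}$ times a signed sum of boundedly many indicators of rectangles parallel to $e$, of length at most $2$ and width at most $2w$. Its Fourier transform at $k$ is therefore at most $C\min(1,|k\cdot e|^{-1})$ in modulus. The mean square of this over $e$ is at most $C/(1+|k|)$.

Let $f^{(d)}$ be $f$ smoothed by a Gaussian of width $d$. Plancherel's theorem gives $\int|T(f-f^{(d)})|^2d\ell\le Cd$. Up to $o(1)$, $Tf^{(d)}(\ell)$ is the integral of the $C/d$-Lipschitz function $f^{(d)}$ along the axis of $\ell$, multiplied by a fixed continuous function of the orientation. So its oscillation on classes is uniformly small when $\delta$ is small given $d$. Averaging over classes is an $L^2$ contraction, and (10) follows.

Choose $M$ so that the nine cells contain more than $MN$ needles with probability at most $e^{-3K^3N}$. Realise these needles as an initial segment of an independent uniform sequence $\ell_1,\ell_2,\dots$. Let $\bar G_i(z)$ be the average of $1[z\in G(\ell)]$ over the class of $\ell_i$, so that $\bar G_i\le Cw/\delta^3$.

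Fix a candidate histogram with at most $MN$ needles, together with its $f$ and $L$, and define

$$f_i=f\cdot1\big[z\notin G(\ell_1)\cup\dots\cup G(\ell_i)\big]\cdot\exp\big(-(L-\bar G_1-\dots-\bar G_i)_+\big).$$

This takes values in $[0,1]$ and depends only on $\ell_1,\dots,\ell_i$. Call $i$ *irregular* if $|(Tf_{i-1}-\bar Tf_{i-1})(\ell_i)|>\varepsilon_3$. By (10) this has conditional probability at most $\varepsilon_2/\varepsilon_3^2$ given the past. So the probability of more than $\varepsilon_3N$ irregular indices up to $MN$ is at most $2^{MN}(\varepsilon_2/\varepsilon_3^2)^{\varepsilon_3N}$. Choose $\varepsilon_2$ so that this is below $e^{-3K^3N}$, and take a union bound over the candidates.

For the true histogram, $L$ is the sum of the $\bar G_i$ over all needles. Hence the sequence $f_i$ runs from $fe^{-L}$ to $f$ times the indicator in the lemma, and

$$\int f_i-\int f_{i-1}=w\,(\bar Tf_{i-1}-Tf_{i-1})(\ell_i)+o(w).$$

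Since $Nw=u$, the total change is at most $(M+C)u\varepsilon_3+o(1)$. This is at most $\varepsilon_1$ if $\varepsilon_3$ was chosen small. □

### 3.3 The cost of a cell

Given the needles $\xi$, let $F(B)=\kappa\big((B\cap S)\setminus\bigcup_{\ell\in\xi}\ell\big)$ be the cost of completing the cover of $B$. For a union of cells $B$, let $B^*$ consist of its points at distance more than $r$ from its complement. Covering a cell $Q$ by tiles shows that always

$$F(Q)\le(b+\varepsilon)N. \tag{11}$$

**Lemma 4** *Outside an event of probability at most $e^{-K^3N}$, which depends on the needles of the nine cells around $Q$,*

$$F(Q^*)\ge bN\,|\{z\in Q:m(z)\le1-\varepsilon\}|-C\varepsilon N, \tag{12}$$

$$F(R)\le CN\,|\{z\in R^a:m(z)\le1+2\varepsilon\}|+\varepsilon N\quad\text{for all }R\subseteq Q^*. \tag{13}$$

**Proof:** At a cost in probability of $e^{-2K^3N}$, we may assume that $\int I_t(\rho)\,d\ell\le M'$ on the nine cells, where $M'$ depends only on $K$ and $\tau$. Then $\rho$ is bounded independently of $U$.

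*The upper bound.* By Lemma 2, the points of $R$ with $m<1+\varepsilon$ cost no more than the first term of (13). Let $f$ be the indicator of $\{z\in Q^*:m\ge1+\varepsilon\}^a$, and take $G(\ell)=\ell^-$. Where $f=1$ we have $e^{-L}\le\omega^{2+\varepsilon}$. By Lemma 3, the slimmed needles miss an area of at most $2\omega^{2+\varepsilon}$ in this set.

A point missed by the needles is the centre of a ball of radius $\varepsilon w/8$ missed by the slimmed needles. So the missed points of $Q^*$ with $m\ge1+\varepsilon$ lie in at most $C\omega^{2+\varepsilon}/(\varepsilon w)^2$ balls of radius $a$. Their cost is at most $CN\omega^\varepsilon/\varepsilon^2\le\varepsilon N$.

*The lower bound.* Let $\mathcal V$ consist of the points of $\omega^{1-\varepsilon/2}\mathbb Z^2$ within $\varepsilon$ of the origin, so that $|\mathcal V|\asymp\varepsilon^2\omega^{-2+\varepsilon}$. Consider a point $z$ with

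$$m(z)\le1-\varepsilon+o(1),\qquad\langle I_t(\rho)\rangle_z\le M'/\varepsilon^3 .$$

The second condition fails on an area of at most $\varepsilon^3$. For a Poisson process of intensity $N\rho$, let $J$ count the points of $z+a\mathcal V$ missed by the fattened needles $\ell^+$. Each is missed with probability $(1+o(1))e^{-(1+\varepsilon/4)um(z)}\ge\omega^{2-3\varepsilon/2}$. Hence $\mathbb EJ\ge c\varepsilon^2\omega^{-\varepsilon/2}$.

For $v\ne v'$, let $\lambda_{vv'}$ be the mean number of fattened needles containing both $z+av$ and $z+av'$. Of the fattened needles through the first point, a $d\ell$-fraction of at most $C\omega^{\varepsilon/2}$ contain the second. Apply the inequality $s\rho\le I_t(\rho)+e^s$ to these needles, with $s=\varepsilon u/4$. It gives $\lambda_{vv'}\le C(M'/\varepsilon^3+1)/\varepsilon$, a bound independent of $\omega$.

A fattened needle contains at most $C|\mathcal V|^{1/2}$ of the points, so $\sum_{v'\neq v}\lambda_{vv'}\le Cu|\mathcal V|^{1/2}$. The probability that two points are both missed is $e^{\lambda_{vv'}}$ times the product of their individual probabilities. Therefore

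$$\mathbb P[J=0]\le\frac{\operatorname{Var}J}{(\mathbb EJ)^2}\le\frac1{\mathbb EJ}+C'u|\mathcal V|^{-1/2},$$

with $C'$ independent of $\omega$. For small $\omega$ this is at most $\varepsilon^3$.

Lay out a regular array of tiles in $Q$, at distance at least $5r$ from each other and from the boundary, and omitting an area $o(1)$. Select the tiles which meet $\{m\le1-\varepsilon\}$, and let $f$ be the indicator of the $r$-neighbourhood of their union. Apply Lemma 3 to all subsets of $\mathcal V$ and use inclusion–exclusion. It follows that the points $z$ of this neighbourhood for which the fattened needles of $\xi$ cover $z+a\mathcal V$ form a set of area at most $3\varepsilon^3$.

Call a point of a selected tile *buried* if the fattened needles cover the ball of radius $2\varepsilon a$ around it. The ball of radius $\varepsilon a$ around a buried point lies in the set just described. So the buried points lie in at most $\varepsilon/a^2$ balls of radius $a$, of total cost at most $C\varepsilon N$.

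Every other point of a selected tile is within $2\varepsilon a$ of a point missed by the fattened needles. Since $w^2<\varepsilon w/8$, it is within $3\varepsilon a$ of a point of $S\cap Q^*$ missed by the needles. Suppose the disks cover all these points of $S$ and all buried points. Then the disks enlarged to radius $r+3\varepsilon a$ cover every selected tile. The enlarged disks cover different tiles independently, so Lemma 2 gives

$$F(Q^*)+C\varepsilon N\ge\big(e^{-6\varepsilon}-o(1)\big)\,bN\,\big(|\{z\in Q:m\le1-\varepsilon\}|-o(1)\big).$$

This proves (12). □

Call a site *typical* if the exceptional event of Lemma 4 does not occur for its cell.

## 4 Properties of the block weights

We now construct weights for the conditional Boolean model and check conditions 1–4 in a sequence of lemmas.

### 4.1 A renormalized energy

The two phases pay for coverage in different ways: one through $F$, the other through the improbability of its histogram. To compare them locally we move the second cost into the energy. Let $1_y(\ell)$ indicate that the germ of $\ell$ lies in $Q_y$, and put

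$$T_{yx}=\min\Big\{b+1,\ \int_{Q_x}\langle1_yI_t(\rho)\rangle_z\,dz\Big\}.$$

This depends only on the needles of site $y$, and vanishes unless $x$ equals or neighbours $y$. We have $\sum_xT_{yx}\le\int1_yI_t(\rho)\,d\ell$, with equality if the right side is at most $b+1$.

Let $\pi$ be the product law under which the needles of site $y$ have density proportional to $\exp(N\sum_xT_{yx})$ with respect to their Poisson law. By the histogram estimates of §3.2 and the bound $\sum_xT_{yx}\le9(b+1)$, the normalizing constant of a site lies between $1$ and $e^{o(N)}$.

A site is *fresh at level $s$* if its needles are drawn independently of all else from $\pi$, conditioned on each class containing $\lceil sN\delta^3\rceil$ needles. For $t\le s\le1+\eta$ we have $I_t(s)<b+1$, so this conditioning event has $\pi$-probability $e^{-o(N)}$.

Identify a finite set of sites $B$ with the union of its cells, and define

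$$H(B)=F(B^*)+N\sum_{x\in B}\Big(\sum_yT_{yx}-b\Big),\qquad H_x=H(\{x\}).$$

Then $|H_x|\le CN$. Finner's inequality [9] says that $\mathbb P[\bigcap_iA_i]\le\prod_i\mathbb P[A_i]^{1/k}$ for events in a product space, provided each coordinate is used by at most $k$ of them. Coverage of $B^*$ uses only disks with germs in $B$. Hence

$$\sum_iH(B_i)\le kH(B)\quad\text{if the sets }B_i\subseteq B\text{ cover each site of }B\text{ exactly }k\text{ times}. \tag{14}$$

The $r$-neighbourhood of the boundary of a cell costs $o(N)$, so also

$$H(B)\le H(B\setminus\{x\})+H_x+o(N)\qquad(x\in B). \tag{15}$$

Put $b_t=I_t(1)$, so that $b_\tau=b$ and $|b_t-b|\le C\sqrt\varepsilon$. We have the identity

$$I_t(\rho)=b_t+(\rho-1)\log(1/t)+I_1(\rho). \tag{16}$$

Let $s(z)=t$ if $m(z)\le1-\varepsilon$, and $s(z)=1$ otherwise. Define the *excess*

$$E_x=\min\Big\{1,\ \int_{Q_x}\langle I_{s(z)}(\rho)\rangle_z\,dz\Big\}.$$

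At a typical site,

$$H_x\ge N\big(E_x-C\varepsilon-|b_t-b|\big). \tag{17}$$

Indeed, if some $T_{yx}=b+1$ then $H_x\ge N$. Otherwise (17) follows from (12), on using (16) at the points where $s(z)=1$.

In the other direction, suppose that $x$ is typical and that it and its neighbours are fresh. Then (11) and (13) give

$$H_x\le\begin{cases}2\varepsilon N&\text{if all nine levels equal }t,\\ (I_t(s)-b+2\varepsilon)N&\text{if all nine levels lie in }[1+3\varepsilon,\,s].\end{cases} \tag{18}$$

### 4.2 Blocks, labels and weights

Call a site $y$ *$(-)$-good* if $\int1_yI_t(\rho)\,d\ell\le\zeta$, and *$(+)$-good* if $\int1_y(1-\rho)_+\,d\ell\le\zeta$. Call it *heavy* if it has at least $(1+\tau)N/2$ needles, and *light* otherwise. Then $(+)$-good sites are heavy and $(-)$-good sites are light.

Group the sites into $K\times K$ blocks. A block has label $q\in\{-,+\}$ if all but at most $\eta K^2$ of its sites are $q$-good, and label $0$ otherwise. For a finite set of blocks $V$, let $V^\circ$ consist of its sites whose eight neighbours also lie in $V$. Define

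$$Z(V,\sigma)=\int1[\text{the labels on }V\text{ are }\sigma]\,e^{-H(V^\circ)}\,d\pi .$$

Write $D(\mu)$ for relative entropy with respect to $\pi$. The Gibbs variational formula says that

$$\log Z(V,\sigma)=\max_\mu\big\{-D(\mu)-\mathbb E_\mu H(V^\circ)\big\}, \tag{19}$$

where $\mu$ ranges over laws of the needles of $V$ which have labels $\sigma$. The maximum is attained by the normalized integrand, which we call $\mu_{V,\sigma}$.

Changing the needles of at most four blocks changes $H(V^\circ)$ by at most $CK^2N$, by (14) and (15). Each label has $\pi$-probability at least $e^{-CK^2N}$: use fresh sites for $\pm$, and an empty block for $0$. So the marginal of $\mu_{V,\sigma}$ on any $3\times3$ square of sites has density at most $e^{CK^2N}$ with respect to the Poisson law. The same is true for products of two such laws, and after making any sites fresh.

By Lemma 4, each site is typical with probability $1-o(1)$ under all these laws. Atypical configurations therefore contribute only $o(N)$ to the mean of $H_x$, and we disregard them below. In particular (17) gives

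$$\mathbb E_{\mu_{V,\sigma}}H_x\ge N\big(\mathbb E_{\mu_{V,\sigma}}E_x-C\eta/K\big)\qquad(x\in V^\circ). \tag{20}$$

**Lemma 5** *If a block is incorrect, and $V$ is the $3\times3$ square of blocks centred on it, then $\sum_{x\in V^\circ}E_x\ge c\sqrt\eta\,K$.*

**Proof:** Let $y,y'$ be sites whose cells share an edge. Let $R$ be the $3\times4$ rectangle of cells around them, and suppose that its total excess $E$ is less than $1$.

Points $z,z'$ with $|z-z'|\le1/2$ lie together on a set of needles of measure at least $cw^2$. Also $I_t+I_1\ge c$ everywhere. Integrating $w^{-2}\big(I_{s(z)}(\rho(\ell))+I_{s(z')}(\rho(\ell))\big)$ over all $\ell$ and all $z,z'\in\ell\cap R$ therefore gives

$$\iint_{R\times R}1\big[|z-z'|\le1/2,\ s(z)\ne s(z')\big]\,dz\,dz'\le CE .$$

The restriction on $|z-z'|$ can be dropped, by dividing the segment from $z$ to $z'$ into ten equal steps. Hence $s(z)$ equals a constant $s\in\{t,1\}$ outside an area $CE$. Each of $I_t,I_1$ is at most twice the other plus $C$, and every needle of $y$ or $y'$ lies in $R$. It follows that

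$$\int(1_y+1_{y'})I_s(\rho)\,d\ell\le CE .$$

By Jensen's inequality, $E\ge c$ if one of $y,y'$ is heavy and the other is light. Since $(1-\rho)_+^2\le2I_1(\rho)$, we also have $E\ge c\zeta^2$ if $y$ is good for neither sign.

We may ignore a margin of three sites around the edge of $V$, since it contains fewer than $\eta K^2/4$ sites. If more than $\eta K^2/2$ sites of $V$ are good for neither sign, the total excess is at least $c\zeta^2\eta K^2\ge K$. Otherwise $V$ has at least $\eta K^2/2$ heavy sites and at least $\eta K^2/2$ light sites, since if not all nine blocks would have the same non-zero label. The edge-isoperimetric inequality in a square then gives at least $c\sqrt\eta\,K$ heavy–light pairs. Each $E_x$ is counted boundedly often. □

**Lemma 6** *Conditions 1, 3 and 4 hold with $g=C\eta KN$ and $\beta=c\sqrt\eta\,KN$.*

**Proof:** We use Shearer's inequality for relative entropy with respect to a product law [17]. It says that the marginals $\mu_i$ of $\mu$ on sets which cover no coordinate more than $k$ times satisfy $\sum_iD(\mu_i)\le kD(\mu)$.

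For condition 1, take $\mu=\mu_{V\cup V',\sigma}$ and use its two marginals in (19). Apply Shearer's inequality and (14) with $k=1$. There are at most $CK\partial(V,V')$ sites of $(V\cup V')^\circ$ outside $V^\circ\cup V'^\circ$, and (20) applies to each of them.

The upper bound in condition 3 follows from $\log Z(V,\sigma)\le-\sum_{x\in V^\circ}\mathbb E_{\mu_{V,\sigma}}H_x$, together with (20) and Lemma 5. For the lower bound, make all sites fresh in (19), at level $t$ or at level $1+3\varepsilon$, and use (15) and (18).

For condition 4, draw $\sigma$ and then draw the needles from $\mu_{\Lambda,\sigma}$. The resulting law $\mu$ satisfies $\Phi(\Lambda,\sigma)=-D(\mu)-\mathbb EH(\Lambda^\circ)$. Let $\mu_i$ be its marginal on $V_i$. Conditioning on $(V_i',\sigma|_{V_i'})$ raises the relative entropy of $\mu_i$, on average, by at most the Shannon entropy of this pair. Restricting to $V_i'$ and applying (19) to each conditional law therefore gives

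$$-D(\mu_i)-\mathbb EH\big((V_i')^\circ\big)\le\Phi(V_i',\sigma).$$

Complete the sets $(V_i')^\circ$ to an exact $k$-fold cover of $\Lambda^\circ$ by adding single sites. The added sites are determined by $\sigma$, and there are at most $K^2\big(k|\Lambda|-\sum_i|V_i'\setminus\partial V_i'|\big)$ of them. Now sum over $i$, and use Shearer's inequality, (14) and (20). □

Finally we turn to condition 2. Two independent pieces of the same phase are joined by resampling a band around their common boundary. The edge of the band is chosen by averaging, as in De Giorgi's slicing argument in the calculus of variations.

**Lemma 7** *Condition 2 holds with $g=C\eta KN$.*

**Proof:** Put $\partial=\partial(V,V')$ and $\mu=\mu_{V,\sigma}\otimes\mu_{V',\sigma}$. The *seam* is the intersection of the closed planar regions occupied by $V$ and $V'$. It is a union of at most $\partial$ edges and corners of blocks. The *layer* of a site of $V\cup V'$ is the sup-norm distance from its cell to the seam, which is an integer. Each layer up to $K/2$ has at most $CK\partial$ sites.

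By hypothesis, all blocks of $V\cup V'$ which touch a given edge or corner of the seam have the same non-zero label. So each site in the layers up to $K/2$ has a *sign*, namely the label of its block, and neighbouring sites have the same sign. Call such a site *bad* if it is not good for its sign. There are at most $C\eta K^2\partial$ bad sites. We can therefore fix $j\in[4,K/3]$ so that the $\mu$-expected number of bad sites in layers $j-2,\dots,j+1$ is at most $C\eta K\partial$.

Obtain $\nu$ from $\mu$ by making fresh all sites in layers below $j$. Use level $t$ for sign $-$. For sign $+$, use level $1+\eta$ in layer $j-1$, and level $1+3\varepsilon$ in the lower layers. No bad sites are created, so $\nu$ has labels $\sigma$. Also

$$D(\nu)\le D(\mu)+o(N)K^2\partial . \tag{21}$$

We estimate the new energy of each site $x\in(V\cup V')^\circ$ in the layers up to $j$. By (18), its mean is at most $C\eta N/K$ in layers up to $j-3$, and at most $C\eta N$ in layer $j-2$.

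Now let $x$ be in layer $j-1$ or $j$. If one of the nine sites around $x$ was bad, then $H_x$ rises by at most $CN$. We claim that otherwise it rises by at most $C\eta N$. For sign $-$, the new value is at most $(9\zeta+\varepsilon)N$ by (11), and the old value is bounded below by (17).

For sign $+$, identity (16) gives $I_t(\rho)\ge b_t-C(1-\rho)_+$. So each $T_{yx}$ rises by at most $C\eta$. It remains to bound the rise in $F(Q_x^*)$. Any newly uncovered point lies in the set $R$ of points of $Q_x^*$ within distance $\frac12+w$ of a cell of layer $j-1$. By subadditivity the rise is at most the new value of $F(R)$.

Apart from an area $C\eta$, every $z\in R^a$ is within $\frac12-\eta$ of such a cell. A fraction at least $c\eta^2$ of the needles through $z$ then have germs in that cell. So in the new configuration

$$m(z)\ge1+c\eta^3-\langle(1-\rho)_+\rangle_z,\qquad\text{where}\quad\int_{Q_x}\langle(1-\rho)_+\rangle_z\,dz\le9\zeta=9\eta^4 .$$

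By Markov's inequality, $m>1+2\varepsilon$ on $R^a$ outside an area $C\eta$. Now (13) gives $F(R)\le C\eta N$, which proves the claim.

Let $B$ consist of the sites of $(V\cup V')^\circ$ in layers above $j$. The resampling does not change $H(B)$. The sets $(V\cup V')^\circ$ and $V^\circ\cup V'^\circ$ agree outside layer $0$. Moreover $H(V^\circ\cup V'^\circ)=H(V^\circ)+H(V'^\circ)$, since $V^\circ$ and $V'^\circ$ are not adjacent. Split off the sites outside $B$, using (15) for the new energy, and (14) and (20) for the old. We obtain

$$\mathbb E_\nu H\big((V\cup V')^\circ\big)\le\mathbb E_\mu\big[H(V^\circ)+H(V'^\circ)\big]+C\eta KN\partial .$$

Together with (21) and (19), this is condition 2. □

## 5 Application to the conditional Boolean model

In this section $O(n)$ refers to $n\to\infty$ with all the parameters fixed.

### 5.1 The jump in the needle density

**Proof of Theorem 1:** Lemmas 6 and 7 give $\beta/g\ge c/\sqrt\eta$. So for small $\eta$, Theorem 3 supplies a sign $q$ for each $t$ in the interval $[t_1,t_2]=[\tau e^{-\sqrt\varepsilon},\tau e^{\sqrt\varepsilon}]$.

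Let $n$ be a multiple of $K$, and let $\Lambda$ be the square of blocks which fills $W_n$. In $e^{-H(\Lambda^\circ)}d\pi$ the terms $T_{yx}$ cancel, except along the boundary. The rim $W_n\setminus(\Lambda^\circ)^*$ has disk cost $O(n)$. Hence this measure, once normalized, is within a factor $e^{O(n)}$ of the law under $\mathbb P_{t,n}$ of the needles with germs in $W_n$. For the same reasons,

$$\lim_{n\to\infty}n^{-2}\log\int e^{-H(\Lambda^\circ)}d\pi=bN-\varphi(t)+o(N), \tag{22}$$

where the last term, negligible as $U\to\infty$, comes from the normalization of $\pi$.

Requiring label $q$ on the three outer layers of blocks costs a factor $e^{O(n)}$, by the bounds following (19). Given this requirement, Theorem 3 and Markov's inequality show that with probability at least $1/2$ all but $2\eta n^2$ sites are $q$-good. Therefore

$$\mathbb P_{t,n}\big[\text{all but }2\eta n^2\text{ sites of }W_n\text{ are }q\text{-good}\big]\ge e^{-O(n)}. \tag{23}$$

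If $q=+$, this event implies $M_n\ge(1-3\eta)Nn^2$. Then (3) with $s>0$ gives $\theta^+(t)\ge1-3\eta\ge1-\alpha$.

If $q=-$, each good site has at most $(\tau+\alpha/2)N$ needles. Consider the event that some set of at most $2\eta n^2$ sites, together with the exterior of $W_n$, contributes more than $\alpha Nn^2/2$ to $M_n$. By (2) and a Poisson tail bound, for large $n$ its conditional probability is at most

$$e^{\varphi(t)(n+2)^2}\,2^{n^2}\,(6e\eta/\alpha)^{\alpha Nn^2/2}.$$

We have $\varphi(t)\le(b+1)N$ by (11), so this is at most $e^{-n^2}$ when $\eta$ is small. By (23), $M_n\le(\tau+\alpha)Nn^2$ has probability at least $e^{-O(n)}$. Then (3) with $s<0$ gives $\theta^-(t)\le\tau+\alpha$.

Thus $[t_1,t_2]$ is covered by the two sets $\{\theta^-\le\tau+\alpha\}$ and $\{\theta^+\ge1-\alpha\}$. Both are closed, by convexity of $\psi$. It remains to show that each meets the interval, since then they have a common point $t_c$ in it.

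Bound (22) from below by making all sites fresh, at level $t$ or $1+3\varepsilon$. By (15) and (18) this gives $\varphi(t)\le(\min(b,b_t)+C\varepsilon)N$. At $t=\tau$, (17) and (19) give $Z(\Lambda,\sigma)\le e^{C\varepsilon Nn^2}$ for all $\sigma$, so $\varphi(\tau)\ge(b-C\varepsilon)N$. In terms of $\psi$, these bounds read

$$\psi(\log t)/N\ge\max(t-b,\ 1+\log t)-C\varepsilon,\qquad\psi(\log\tau)/N\le\tau-b+C\varepsilon .$$

Recall that $\tau-b=1+\log\tau$. Taking difference quotients from $\log\tau$ to the two endpoints gives $\theta^-(t_1)\le\tau+C\sqrt\varepsilon$ and $\theta^+(t_2)\ge1-C\sqrt\varepsilon$, as required. □

### 5.2 Consequences for simulation

**Proof of Theorem 2:** (a) By (3) and convexity, we can choose $t_n\to t_c$, from the appropriate side, so slowly that $n^{-2}\mathbb E_{t_n,n}M_n\to N\theta^\pm(t_c)$. Average $\mathbb P_{t_n,n}$ over the $n^2$ integer translations which move a cell of $W_n$ to the origin.

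By (2) and Shearer's inequality, the marginals of these laws on any bounded region have bounded relative entropy with respect to the Poisson law. So a subsequence converges on all local events, the limit is locally absolutely continuous, and the needle counts are uniformly integrable. Needles with germs outside $W_n$ contribute $o(n^2)$ to $\mathbb E_{t_n,n}M_n$, by (2) and a Poisson tail bound. The limit is thus $\mathbb Z^2$-invariant, covers $S$, and has the stated needle intensity.

For a locally absolutely continuous law which covers $S$, being a conditional model is equivalent to invariance under the following move, for each bounded $B$. Propose an independent Poisson sample of the grains with germs in $B$, and accept it if $S$ remains covered near $B$. This move is local, and it depends continuously on $t$ in total variation. So invariance passes to the limit.

(b) We adapt the argument of van den Berg & Steif [1], which rests on an observation of Marton & Shields [18]. Let $\nu$ be any conditional model, and let $A$ be an event depending on the needles with germs in $W_n$. We first show that

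$$e^{-O(n)}\,\mathbb P_{t,n}[A]\le\nu[A]\le e^{O(n)}\,\mathbb P_{t,n}[A]. \tag{24}$$

Condition on the grains with germs outside $[-3,n+3]^2$. The remaining grains must cover a set $R$ containing $S\cap[-2,n+2]^2$. Put $R_0=S\cap W_n$ and $R_1=R\setminus[-2,n+2]^2$. By independence, the Poisson probability of $A\cap\{R\text{ covered}\}$ is at most

$$\mathbb P[A,\ R_0\text{ covered}]\ \mathbb P[R_1\text{ covered}].$$

It is also at least $e^{-O(n)}$ times this product. To see this, condition on the needles, and use the Harris inequality to cover the ring between $R_0$ and $R_1$ by disks. Dividing by the same estimate for the sure event proves (24).

Suppose now that $t=t_c$ and that $\nu$ is finitary. Let $Y_x$ be the number of needles of site $x$, truncated at a level high enough that the two models of part (a) give it different means. One of these means differs from $\mathbb E_\nu Y_0$. Under that model, the average of $Y_x$ over $W_n$ differs from $\mathbb E_\nu Y_0$ by a fixed amount with probability bounded away from zero. By (24), the same deviation has $\nu$-probability at least $e^{-O(n)}$.

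On the other hand, let $\chi_x$ indicate that $Y_x$ is determined after reading only the inputs within distance $L$ of $x$. For large $L$, the mean of $1-\chi_x$ is as small as we please. The fields $\chi_xY_x$ and $\chi_x$ are bounded and finitely dependent, so their averages over $W_n$ deviate from their means with probability exponentially small in $n^2$. The same then holds for the average of $Y_x$, a contradiction.

(c) Apply (3) at $t_c$ with $s=\pm L/n$, where $L$ is a large constant. By convexity, $\mathbb E_{t,n}M_n$ increases by at least a constant multiple of $n^2$ as $\log t$ crosses the interval $\log t_c\pm L/n$. Its derivative in $\log t$ is the variance of $M_n$. So at some $t_n$ in this range the variance is at least a constant multiple of $n^3$.

The chain is reversible, and the Dirichlet form of $M_n$ equals the immigration rate of needles hitting $W_n$, which is $O(n^2)$. The spectral gap is at most the ratio of the Dirichlet form to the variance. □

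## 6 Conclusion

We have shown that a Boolean model with bounded convex grains and full Euclidean symmetry can acquire a first-order phase transition merely by being conditioned to cover the plane. In the examples, the unconditioned model leaves vacant only the fraction $e^{-U-tu}$ of the plane. So the good behaviour which Cai & Kendall observed at high intensity cannot be guaranteed by any condition on mean coverage alone, and the shapes of the grains must enter. For a lattice of $k$ conditioning points, Theorem 2(c) gives relaxation times at least of order $\sqrt k$ near the transition. By contrast, their approximation for well-separated points gives coalescence times of order $\log k$.

The result has definite limits. It needs two kinds of grain on widely separated scales, and we have not computed numerical values of $\omega$ and $U$ for which it applies. It does not decide whether identical disks conditioned to cover the plane have a phase transition at low intensity. One would expect an ordered phase there to be crystalline, and Lemma 7 has no obvious analogue for joining two crystals.
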